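# Placing Workers and Parameter Servers without Constraint Violation: An FPTAS for Convex Piecewise-Linear Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Price-based schedulers for distributed machine learning repeatedly place given numbers of workers and parameter servers on partly occupied machines at least total price. When the two kinds of tasks may share machines, this is a mixed packing and covering integer program. Yu et al. treat it by randomized rounding, which loses an instance-dependent factor and may violate constraints. We ask how much of this loss co-location forces when all numbers are written in binary. The answer has three parts: i) Exact optimization is NP-hard, even with one resource, machines of equal total capacity, and exponential posted prices. ii) For nondecreasing convex piecewise-linear prices, there is a deterministic fully polynomial-time approximation scheme (FPTAS) that respects every capacity and meets both demands exactly. It allows any number of machines and resources, and it extends to the locality-aware multi-slot schedule of one job. iii) If machines also charge start-up fees, the placement problem has a polynomial-time approximation scheme (PTAS), but no FPTAS unless P = NP.

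## 1 Introduction

A training job in the parameter server (PS) architecture has two kinds of tasks: workers compute gradients, and PSs maintain the model. The online schedulers of Bao et al. [2] and Yu et al. [1] post a price for each resource on each machine. When a job arrives, they search for a cheap way to run it and admit it if its utility exceeds the price.

If workers and PSs use disjoint sets of machines, a greedy rule finds the cheapest placement [2]. However, once they may be *co-located*, they compete for the same capacity. For this case, Yu et al. round a linear program (LP) at random. For a parameter $\delta$ and an instance-dependent scaling factor $G_\delta$, their price ratio is $3G_\delta/\delta$ with probability $1-\delta$. Either the capacities or the workload are guaranteed only up to a multiplicative violation. Their running time is also quadratic in the number of samples to be trained, and hence exponential in its encoding length.

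This suggests a question that, to our knowledge, has not been studied: *how close to the cheapest co-located placement can a polynomial-time algorithm get if it may violate no constraint?*

There is reason to expect that no FPTAS exists. The problem has an objective and two demands that must hold exactly. The usual dynamic programs preserve only one quantity exactly, and two-dimensional knapsack has no FPTAS unless P = NP [14]. Our main contribution is to show that an FPTAS exists nevertheless. The technical results are these:

- For nondecreasing convex piecewise-linear prices, which include the linear prices of [1], we compute a feasible placement within a factor $1+\varepsilon$ of optimal whenever one exists (Theorem 4). The algorithm is deterministic. On $H$ machines it takes time $H^3$ times a polynomial in $1/\varepsilon$, the bit length, and the numbers of resources and price pieces. It preserves *one* carefully chosen combination of the two demands, which lets a single machine restore *both*.
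- For the same prices, we approximate the cheapest complete schedule of one job, including the choice between internal and external communication in each slot (Theorem 5). The running time is polynomial in the logarithm of the workload.
- We identify two limits. Exact optimization is NP-hard already for one resource under the price rule of [1] (Theorem 6). With start-up fees, a PTAS exists but an FPTAS does not, unless P = NP (Theorem 7).

These results concern the optimization performed when a job arrives. We make no new claim about competitive ratios.

Section 2 discusses earlier work, and Section 3 defines the problems. Section 4 gives the algorithms and their guarantees. Section 5 works through two examples, and Section 6 concludes. Most proofs are in the appendices.

## 2 Related Work

Placement is a high-multiplicity scheduling problem with two task types. McCormick et al. [3] decided feasibility for two job lengths on identical machines. Goemans and Rothvoss [4] handled any constant number of task types and machine types. Recently, Jansen et al. [5] allowed convex costs and obtained fixed-parameter tractability in these two numbers. In a running cluster, however, each machine has its own residual capacity and price, so there may be $H$ machine types. For that regime, Koutecký and Zink [6] gave pseudo-polynomial algorithms and proved that feasibility is NP-hard with six task types and one resource.

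Another line of work obtains polynomial time by relaxing constraints. Shmoys and Tardos [7] match the optimal assignment cost with doubled capacities. Kolliopoulos and Young [8] give bicriteria guarantees for covering/packing programs. Brinkop et al. [9] approximate block-structured integer programs under resource augmentation. None of these results gives exact feasibility.

We borrow several standard tools:

- Trimming the states of a dynamic program is classical [10], [11], and our treatment of time slots resembles the approximation sets of [15]. Herzel et al. [12] study approximate Pareto sets that are exact in one criterion, and note that two exact criteria can require exponential size.
- Both halves of Theorem 7 adapt arguments for multidimensional knapsack [13], [14].
- Algorithm 1 is the greedy rule for the multiple-choice knapsack LP [16], applied to integer hulls. The resulting Lemma 1 is elementary. It is related to results on sums of lattice polygons [17] and to the monomial case of Zariski's theorem on products of complete ideals [18].

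The closest work is [1], which introduced the model. Our scheme improves on its subroutine in three respects: 1) the ratio is $1+\varepsilon$; 2) feasibility is exact and deterministic; and 3) the running time is polynomial in the encoding length. The new ingredient is the repair argument of Lemma 2, together with a trimming rule that preserves its hypothesis.

## 3 System Model and Problem Formulation

**1) Machines and Loads:** There are $H$ machines and $R$ resources. A *load* $x_h=(w_h,s_h)\in\mathbb Z_+^2$ puts $w_h$ workers and $s_h$ PSs on machine $h$. It *fits* if

$$\alpha_h^r w_h+\beta_h^r s_h\le C_h^r,\qquad r=1,\dots,R, \tag{1}$$

where $C_h^r$ is the residual capacity. Unlike [1], we let the requirements $\alpha_h^r,\beta_h^r$ depend on the machine.

**2) Prices:** Machine $h$ charges

$$c_h(w,s)=\max_{1\le k\le K}\big(p^{w}_{hk}\,w+p^{s}_{hk}\,s-o_{hk}\big),\qquad o_{h1}=0. \tag{2}$$

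All data are nonnegative integers in binary; rational data are first scaled. Thus $c_h$ is convex and nondecreasing, and $c_h(0)=0$. The prices of [1] have $K=1$. There, one unit of a resource with total capacity $C$, of which $\rho$ is already allocated, costs

$$L\,(U/L)^{\rho/C}. \tag{3}$$

**3) Placement in One Slot:** Given demands $W$ and $S$, a *placement* is a tuple of fitting loads with sum $(W,S)$. The minimum-price placement problem is

$$\textbf{MPP:}\quad \text{Minimize }\sum_h c_h(x_h)\quad\text{subject to (1)},\quad \sum_h x_h=(W,S),\quad x_h\in\mathbb Z_+^2 .$$

Its optimum is denoted by OPT. This is Problem (23)–(26) of [1] together with the worker-to-PS ratio required by Eq. (2) of that paper. The ratio is not repeated in the program displayed there, but it is needed, since otherwise no PS would be placed.

**4) Scheduling over Many Slots:** A job arrives in slot $1$, and each slot $t\le T$ has its own capacities and prices. Write the worker-to-PS ratio as $\gamma_w/\gamma_s$ in lowest terms. In each slot, a *schedule* chooses an integer $n_t\ge0$ with $n_t\gamma_w\le F$, where $F$ is the batch size, and a placement of $n_t(\gamma_w,\gamma_s)$.

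As in [1, Fact 1], each worker trains $v^{(i)}$ samples in a slot if all tasks share one machine, and $v^{(e)}\le v^{(i)}$ samples otherwise. Let $\Theta(t)$ be the least price of a schedule that trains at least $V$ samples in slots $1,\dots,t$.

Throughout, $\varepsilon\in(0,1]$. Table 1 collects the remaining notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Lambda$ | Largest bit length of an input number, including $H$ and $T$ |
| $O^*(\cdot)$ | Hides factors polynomial in $R$, $K$, $\Lambda$ and $1/\varepsilon$ |
| $X_h(B)$ | Fitting loads $x\le(W,S)$ with $c_h(x)\le B$ |
| $z_h=(\bar w_h,\bar s_h)$, $\theta$ | Anchors and critical slope (Section 4.1) |
| $c,\varphi,d,m$ | Price, potential, net and total displacement (Section 4.2) |

## 4 Placement Algorithm Design

We build the algorithms in Sections 4.1–4.3 and state their guarantees in Section 4.4.

### 4.1 Reformulation through Integer Hulls

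We use the following known result.

**Fact 1** (Harvey [19]). *Given a bounded polygon described by rational inequalities, the vertices of the convex hull of its integer points can be listed in polynomial time. In particular, a linear function can be maximized over those points in polynomial time.*

A subset of $\mathbb R_+^2$ is *down-closed* if, with each point, it contains every nonnegative point that is coordinatewise smaller. Call a set *admissible* if it consists of the integer points of a nonempty, bounded, convex, down-closed set. Each $X_h(B)$ with $B\ge 0$ is admissible.

For admissible $X_h$, let $P_h=\operatorname{conv}X_h$, let $W_h$ be the largest first coordinate in $X_h$, and put

$$f_h(w)=\max\{s:(w,s)\in P_h\},\qquad 0\le w\le W_h .$$

This function is concave, nonincreasing and piecewise linear. The endpoints and breakpoints of its graph are integer points. Algorithm 1 distributes $W$ workers so as to leave the most room for PSs.

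---

**Algorithm 1:** Computing the Anchors.

**Initialization:**

1. Compute every $f_h$ and set $\bar w_h=0$. If $\sum_hW_h<W$, report infeasibility.

**Main Loop:**

2. Scan the linear pieces of all the $f_h$ by nondecreasing absolute slope. Raise the corresponding $\bar w_h$ across each piece, stopping as soon as $\sum_h\bar w_h=W$.

**Final Step:**

3. Let $\theta$ be the absolute slope of the last piece entered, or $0$ if $W=0$. Put $\bar s_h=f_h(\bar w_h)$. If $\sum_h\bar s_h<S$, report infeasibility. Otherwise return $\theta$ and the *anchors* $z_h=(\bar w_h,\bar s_h)$.

---

The anchors may be expensive. We use them as reference points, together with the *potential*

$$\varphi(w,s)=s+\theta w .$$

### 4.2 An Approximation Scheme for MPP

For a tuple $y$ of loads $y_h=(w_h,s_h)$ on a set $G$ of machines, define

$$c(y)=\sum_{h\in G}c_h(y_h),\qquad \varphi(y)=\sum_{h\in G}\varphi(y_h),$$

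$$d(y)=\sum_{h\in G}(w_h-\bar w_h),\qquad m(y)=\sum_{h\in G}|w_h-\bar w_h| .$$

A placement has $d=0$ and $\varphi=S+\theta W$.

Suppose that a tuple on all machines has enough potential and that $|d|$ is much smaller than $m$. Then it has machines far from their anchors in *both* directions. Whatever the sign of $d$, one of them can cancel $d$ by moving a small fraction of the way to its anchor. This costs little and loses no potential. With the worker count correct, the potential guarantees room for all the PSs. We will therefore never give up potential, and will approximate only $c$, $m$ and $d$.

For $\eta\in(0,1]$, split $\mathbb Z_+$ into *$\eta$-classes* $[t_k,t_{k+1}-1]$, where $t_0=0$ and $t_{k+1}=\lfloor(1+\eta)t_k\rfloor+1$. The set $\{0\}$ is a class, and members of one class differ by a factor of at most $1+\eta$. Only $O(\eta^{-1}\log(N+2))$ classes meet $[0,N]$. Let $\langle v\rangle$ be the left end of the $\eta$-class of $v$. The *label* of $y$ is

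$$\Big(\langle c(y)\rangle,\ \langle m(y)\rangle,\ \Big\lfloor \frac{H\,d(y)}{\eta\,\langle m(y)\rangle}\Big\rfloor\Big), \tag{4}$$

with third entry $0$ when $m(y)=0$.

Finally, let $y$ be a tuple of fitting loads on all machines. To *complete* $y$ at machine $j$, replace $y_j$ by

$$\Big(W-\sum_{h\ne j}w_h,\ \ \max\Big\{0,\ S-\sum_{h\ne j}s_h\Big\}\Big). \tag{5}$$

The completion *succeeds* if this load is nonnegative and fits. Deleting any surplus PSs then gives a placement.

---

**Algorithm 2:** Approximation Scheme for MPP.

**Initialization:**

1. Put $\ell=\lceil\log_2H\rceil+1$ and $\eta=\varepsilon/(8\ell)$. Make the machines the leaves of a binary tree of height $\ell-1$.

**Main Loop:** For $B=0,1,2,4,\dots$, up to the first value that is at least $\sum_hc_h(W,S)$:

2. Run Algorithm 1 on the sets $X_h(B)$. If it reports infeasibility, skip this $B$.
3. Build a list at each leaf $h$. For each sign, each $(\eta/H)$-class $I$ meeting $[0,W]$, and each right end $b$ of an $\eta$-class meeting $[0,B]$, include a maximizer of $\varphi$ over
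$$\{(w,s)\in X_h(B):\ \pm(w-\bar w_h)\in I,\ \ c_h(w,s)\le b\},$$
if this set is nonempty.
4. At each internal node, from the bottom up, concatenate all pairs of tuples from the two children's lists. For each label, keep one tuple of largest potential.
5. Complete every tuple of the root list at every machine, and record the successful completions.

**Final Step:**

6. Return the cheapest recorded placement. If there is none, report infeasibility.

---

### 4.3 Determining the Schedule of a Job

To avoid enumerating workloads, we reduce each slot to a short menu of placements. Put $\bar n=\lfloor F/\gamma_w\rfloor$.

---

**Algorithm 3:** Approximating $\Theta(1),\dots,\Theta(T)$.

**Initialization:**

1. Put $\eta=\varepsilon/5$. For $0\le n\le\bar n$, let $A_t(n)$ be the price returned by Algorithm 2, run with accuracy $\eta$ on demand $n(\gamma_w,\gamma_s)$ in slot $t$. Set $A_t(n)=\infty$ if that demand is infeasible or $n=\bar n+1$. These values are computed only when needed.

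**Building the Menus:** For each slot $t$ and each right end $b$ of an $\eta$-class meeting $[0,\sum_hc_h(\bar n\gamma_w,\bar n\gamma_s)]$, using that slot's prices:

2. By bisection, find $n$ with $A_t(n)\le(1+\eta)b<A_t(n+1)$. Add the placement found for $n$ to the menu.
3. Among single-machine placements of price at most $b$, add one with the largest $n\le\bar n$.

**Main Loop:** Start with a list containing the empty schedule. For $t=1,\dots,T$:

4. Extend each listed schedule by each entry of menu $t$. For each $(\eta/T)$-class of total price, keep one schedule that trains the most samples.
5. Output the cheapest listed schedule that trains at least $V$ samples, if there is one.

---

### 4.4 Theoretical Performance Analysis

The first lemma says that replacing load sets by their hulls does not affect feasibility (see Appendix A).

**Lemma 1 (Anchors).** *Let the sets $X_h$ be admissible and let $(W,S)\in\mathbb Z_+^2$.*

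*(a) If Algorithm 1 reaches Step 3, then every $\bar w_h$ is an integer and $z_h$ maximizes $\varphi$ over $P_h$.*

*(b) The following are equivalent: $(W,S)\in\sum_hX_h$; $(W,S)\in\sum_hP_h$; Algorithm 1 returns anchors. In that case, rounding the anchors down and deleting surplus PSs gives loads $x_h\in X_h$ with sum $(W,S)$.*

For the next two lemmas, fix a value of $B$ that Algorithm 2 does not skip. Both are proved in Appendix B.

**Lemma 2 (Repair).** *Let $\tau\in[0,1]$, and let $y$ have $y_h\in X_h(B)$ for all $h$. Suppose that*

$$\varphi(y)\ge S+\theta W\qquad\text{and}\qquad |d(y)|\le\frac{\tau\,m(y)}{2H}.$$

*Then the completion of $y$ at some machine succeeds and has price at most $c(y)+\tau B$.*

Put $\kappa_k=(1+\eta)^k$, with $\eta$ as in Algorithm 2. For tuples on the same machines, call $y'$ *$k$-close* to $y$ if

$$\begin{aligned}&\varphi(y')\ge\varphi(y), && c(y')\le\kappa_k\,c(y),\\ &m(y)/\kappa_k\le m(y')\le\kappa_k\,m(y),\qquad && |d(y')-d(y)|\le(\kappa_k-1)\,m(y)/H .\end{aligned} \tag{6}$$

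**Lemma 3 (Trimming).** *Consider a node of height $k-1$ with machine set $G$. For every $y\in\prod_{h\in G}X_h(B)$, the node's list contains a tuple that is $k$-close to $y$.*

These lemmas yield the main result.

**Theorem 4 (FPTAS for MPP).** *For prices of the form (2), Algorithm 2 runs in deterministic time $O^*(H^3)$. If MPP is feasible, it returns a placement of price at most $(1+\varepsilon)\mathrm{OPT}$. Otherwise it reports infeasibility.*

*Proof.* Every recorded tuple is a placement, which settles the infeasible case. Otherwise, let $x^*$ be optimal, and let $B$ be the first value in the loop with $B\ge\mathrm{OPT}$. Since OPT is a nonnegative integer, $B\le2\,\mathrm{OPT}$. Also $x_h^*\in X_h(B)$ for all $h$, so this $B$ is not skipped, by Lemma 1.

By Lemma 3, the root list contains a tuple $y$ that is $\ell$-close to $x^*$. Write $\kappa=\kappa_\ell\le e^{\varepsilon/8}\le1+\varepsilon/7$. We have $\varphi(y)\ge\varphi(x^*)=S+\theta W$. Since $d(x^*)=0$,

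$$|d(y)|\le\frac{(\kappa-1)\,m(x^*)}{H}\le\frac{\kappa(\kappa-1)\,m(y)}{H}\le\frac{8\varepsilon}{49}\cdot\frac{m(y)}{H}\le\frac{\varepsilon}{3}\cdot\frac{m(y)}{2H}.$$

By Lemma 2 with $\tau=\varepsilon/3$, Step 5 records a placement of price at most

$$\Big(1+\frac\varepsilon7\Big)\mathrm{OPT}+\frac{2\varepsilon}{3}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

For the running time, note that there are $O(\Lambda)$ values of $B$ and that $1/\eta=O^*(1)$. Each leaf solves $O^*(H)$ planar integer programs, each in time $O^*(1)$ by Fact 1.

Since $c\le HB$ and $m\le HW$, the first two entries of a label take $O^*(1)$ values. Since $|d|\le m\le2\langle m\rangle$, the third takes $O(H/\eta)$ values. Every list thus has $O^*(H)$ tuples, each stored as its four sums and two pointers. The $H-1$ merges take time $O^*(H^2)$ each. Step 5 performs $O^*(H^2)$ completions, each in time $O^*(H)$. ∎

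The guarantee carries over to whole schedules (see Appendix C).

**Theorem 5 (FPTAS for the Schedule of One Job).** *For prices of the form (2), Algorithm 3 runs in deterministic time $O^*(TH^3+T^2)$. For every $t$ with $\Theta(t)<\infty$, it outputs a schedule that trains at least $V$ samples by slot $t$ at price at most $(1+\varepsilon)\Theta(t)$.*

The next two theorems show the limits of Theorem 4 (see Appendices D and E).

**Theorem 6 (Hardness under Exponential Prices).** *Fix $U>L>0$. Finding an optimal placement is NP-hard even when all of the following hold:*

- *There is one resource, and $W=S$.*
- *On every machine a worker needs $a$ units and a PS needs $a+1$, where $a$ is part of the input.*
- *All machines have the same total capacity and differ only in the amount already allocated.*
- *Prices are linear and given by (3), up to a common scale and rounding to polynomially many bits.*

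**Theorem 7 (Start-Up Fees).** *Suppose that, in addition to (2), machine $h$ charges a fee $e_h\in\mathbb Z_+$ whenever its load is nonzero. Then MPP has a PTAS that violates no constraint. Unless P = NP it has no FPTAS, even when $R=2$, $c_h\equiv0$ and $e_h=1$ for all $h$.*

We add four remarks.

i) Let the job's utility $u$ be nonincreasing in its completion time. Among the outputs of Algorithm 3, let $\pi$ maximize utility minus price. Then
$$u(\pi)-\operatorname{price}(\pi)\ \ge\ u(\pi')-(1+\varepsilon)\operatorname{price}(\pi')$$
for every schedule $\pi'$ that finishes the job within the residual capacities. In the schedule search of [1], the factor $3G_\delta/\delta$ can therefore be replaced by $1+\varepsilon$, with no probability of failure.

ii) The difficulty lies in large numbers. A dynamic program over machines solves MPP exactly in time $O^*(H(W+1)^2(S+1)^2)$, and it is preferable for small demands.

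iii) Lemma 1 decides feasibility in time $O^*(H)$. By binary search, it extends the polynomial solvability of makespan minimization with two job types from identical machines [3] to explicitly listed unrelated machines.

iv) Theorem 4 cannot extend to every constant number of task types unless P = NP, because feasibility is NP-hard with six types [6, Theorem 1].

## 5 Numerical Examples

We report no simulations. The following instances can be checked by hand.

The first shows that the LP value cannot certify a bounded ratio for feasible placements. There are two resources. A worker needs $(1,1)$, a PS needs $(k,0)$, and $W=S=1$. Machine 1 has capacities $(k,k)$ and is free. Machine 2 has capacities $(k,0)$ and charges $1$ per unit. The worker must use machine 1, which forces the PS onto machine 2, so $\mathrm{OPT}=k$. The fractional loads $(1,1-1/k)$ and $(0,1/k)$ cost only $1$.

The second illustrates the repair move. There is one resource, a worker needs $2$ units, a PS needs $3$, and $(W,S)=(6,3)$. For large $B$, Algorithm 1 gives $\theta=2/3$ and the following anchors.

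| Capacity | Upper vertices of $P_h$ | Anchor $z_h$ | Trial load $y_h$ |
|---|---|---|---|
| 10 | $(0,3),(2,2),(5,0)$ | $(3,4/3)$ | $(2,2)$ |
| 8 | $(0,2),(1,2),(4,0)$ | $(1,2)$ | $(4,0)$ |
| 4 | $(0,1),(2,0)$ | $(2,0)$ | $(2,0)$ |

The tuple $y$ has two workers too many and one PS too few, but $\varphi(y)=22/3\ge7=S+\theta W$. Moving the second machine two thirds of the way to its anchor gives $(2,4/3)$. The completed load $(2,1)$ lies below this point, so it fits and restores both demands.

## 6 Conclusion

We determined how well co-located workers and PSs can be placed in polynomial time without violating constraints: i) feasibility is easy to decide, but price minimization is NP-hard; ii) nondecreasing convex piecewise-linear prices admit an FPTAS, both for one slot and for the whole schedule of one job; and iii) start-up fees leave a PTAS for one slot but exclude an FPTAS unless P = NP. We do not know whether the cubic dependence on the number of machines can be made nearly linear.

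## Appendix A: Proof of Lemma 1

(a) Each $f_h$ is concave and nonincreasing, so its pieces are scanned from left to right. At termination, all but at most one anchor is an endpoint or breakpoint of its graph, and hence an integer point. Since $\sum_h\bar w_h=W$, the first coordinate of the remaining anchor is also an integer.

The absolute slope of $f_h$ is at most $\theta$ to the left of $\bar w_h$ and at least $\theta$ to its right. Thus $\bar w_h$ maximizes $f_h(w)+\theta w$, so $z_h$ maximizes $\varphi$ over $P_h$.

(b) The first condition clearly implies the second. Suppose that $(W,S)=\sum_hx_h$ with $x_h\in P_h$. Then $\sum_hW_h\ge W$, and (a) gives

$$S+\theta W=\sum_h\varphi(x_h)\le\sum_h\varphi(z_h)=\sum_h\bar s_h+\theta W .$$

Hence the algorithm returns anchors.

Finally, suppose that it returns anchors. At most one $\bar s_h$ is fractional, so

$$\sum_h\lfloor\bar s_h\rfloor=\Big\lfloor\sum_h\bar s_h\Big\rfloor\ge S .$$

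By admissibility, each $(\bar w_h,\lfloor\bar s_h\rfloor)$ lies in $X_h$ and stays there when PSs are deleted. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Write $d=d(y)=\sum_hw_h-W$ and $m=m(y)$. We first find a machine $j$ and a number $\lambda\in[0,\tau]$ with

$$\lambda\,(w_j-\bar w_j)=d .$$

If $d=0$, take any $j$ and $\lambda=0$. Otherwise, consider the displacements $w_h-\bar w_h$ that have the sign of $d$. Their absolute values sum to $(m+|d|)/2$, so one of them, say that of $j$, is at least $m/(2H)>0$ in absolute value. Then $\lambda=d/(w_j-\bar w_j)$ lies in $(0,\tau]$.

Put $(w',s')=(1-\lambda)y_j+\lambda z_j$, a point of $P_j=\operatorname{conv}X_j(B)$. Its first coordinate is

$$w'=w_j-d=W-\sum_{h\ne j}w_h .$$

By Lemma 1(a), $\varphi(w',s')\ge\varphi(y_j)$. Therefore

$$s'+\sum_{h\ne j}s_h+\theta W=\varphi(w',s')+\sum_{h\ne j}\varphi(y_h)\ge\varphi(y)\ge S+\theta W .$$

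Since also $w',s'\ge0$, the integer point (5) is nonnegative and coordinatewise at most $(w',s')$. The point $(w',s')$ satisfies (1), so (5) fits. By monotonicity and convexity, its price is at most

$$c_j(w',s')\le(1-\lambda)c_j(y_j)+\lambda c_j(z_j)\le c_j(y_j)+\tau B .$$

The last step uses $c_j\le B$ on $P_j$, which again follows from convexity. Deleting surplus PSs does not raise the price. ∎

*Proof of Lemma 3.* We use induction on the height.

At a leaf, let $y=(w,s)$. Choose the sign of $w-\bar w_h$ (either sign if it is zero), the $(\eta/H)$-class of $|w-\bar w_h|$, and the right end $b$ of the $\eta$-class of $c_h(y)$. The corresponding set in Step 3 contains $y$. Its listed maximizer $y'$ satisfies $\varphi(y')\ge\varphi(y)$ and $c(y')\le b\le(1+\eta)c(y)$.

The two displacements have the same sign, and their absolute values are within a factor $1+\eta/H$. This gives the bounds on $m(y')$, and also $|d(y')-d(y)|\le\eta\,m(y)/H$. So $y'$ is $1$-close to $y$.

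Now take a node of height $k\ge1$. Closeness only weakens as its parameter grows, so both children list tuples that are $k$-close to the respective parts of $y$. All four statistics are additive. Adding the inequalities (6) shows that the concatenation $y'$ is $k$-close to $y$.

Step 4 keeps a tuple $y''$ with the label of $y'$ and with $\varphi(y'')\ge\varphi(y')$. The first two entries of the label show that $c$ and $m$ change by a factor of at most $1+\eta$. The third gives

$$|d(y'')-d(y')|\le\frac{\eta\,\langle m(y')\rangle}{H}\le\frac{\eta\,\kappa_k\,m(y)}{H}.$$

This also holds when $m(y')=0$, since both net displacements are then zero. As $\kappa_k-1+\eta\kappa_k=\kappa_{k+1}-1$, the tuple $y''$ is $(k+1)$-close to $y$. ∎

## Appendix C: Proof of Theorem 5

The bisection in Step 2 does not need $A_t$ to be monotone. It maintains $n_1<n_2$ with $A_t(n_1)\le(1+\eta)b<A_t(n_2)$, starting from $n_1=0$ and $n_2=\bar n+1$.

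Consider any placement of $n'(\gamma_w,\gamma_s)$ in slot $t$, with $n'\le\bar n$ and price $c$. We claim that some menu entry trains at least as many samples at price at most $(1+\eta)^2c$. Let $b$ be the right end of the $\eta$-class of $c$, so that $c\le b\le(1+\eta)c$.

If the placement uses at most one machine, Step 3 supplies the entry. Otherwise, let $n$ be the value found in Step 2. If $n<n'$, deleting tasks gives a placement for $n+1$ of price at most $c$. Theorem 4 then yields $A_t(n+1)\le(1+\eta)b$, a contradiction. Hence $n\ge n'$. The entry trains at least $n'\gamma_wv^{(e)}$ samples and costs at most $(1+\eta)b$, which proves the claim.

Each execution of Step 4 loses no samples and at most a factor $1+\eta/T$ in price. By induction, every schedule of price $c$ on slots $1,\dots,t$ is matched by a listed schedule that trains at least as many samples and costs at most

$$(1+\eta)^2(1+\eta/T)^t\,c\le e^{3\varepsilon/5}c\le(1+\varepsilon)c .$$

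Each menu has $O^*(1)$ entries. It needs $O^*(1)$ calls to Algorithm 2 and $O^*(H)$ binary searches for Step 3. Each list in Step 4 has $O^*(T)$ schedules, stored by pointers. The total time is $O^*(TH^3+T^2)$. ∎

## Appendix D: Proof of Theorem 6

We reduce from PARTITION: given positive integers $b_1,\dots,b_n$ with sum $2A$, decide whether some subset has sum $A$. For an index set $J$, we write $b(J)=\sum_{h\in J}b_h$, and likewise for other sequences.

*1) The numbers.* Put $\mu=n+1$ and $Q=2(\mu+1)A$, and set $b_h=0$ for $n<h\le2\mu$. Define

$$k_h=Q+(\mu+1)b_h\quad(h<2\mu),\qquad k_{2\mu}=Q+\mu,$$

$$D=\mu Q+(\mu+1)A+\mu,\qquad N=\max_hk_h+1 .$$

These numbers have three properties:

- (P1) $\sum_h(k_h+1)=2D+\mu$.
- (P2) If $|J|<\mu$, then $k(J)\le(\mu-1)Q+2(\mu+1)A+\mu<D$.
- (P3) Some $J$ has $|J|=\mu$ and $k(J)=D$ if and only if the PARTITION instance is positive.

To check (P3), let $|J|=\mu$. Then $k(J)=D$ means that $(\mu+1)(b(J)-A)$ equals $0$ if $2\mu\in J$, and equals $\mu$ otherwise. The latter is impossible, so the condition is that $2\mu\in J$ and $b(J)=A$. Any solution of PARTITION extends to such a set by adding the index $2\mu$ and further indices with $b_h=0$.

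*2) The instance.* Let $\sigma=\ln(U/L)$. Choose integers of polynomial bit length with

$$Z\ge\max\{N,\ \mu\sigma N^2\},\qquad a>\max\{N,\ 4ZD/\sigma\}.$$

There are $2\mu$ machines of total capacity $aZ$, and machine $h$ has residual capacity $a(k_h+1)$. A worker needs $a$ units, a PS needs $a+1$, and $W=S=D$.

After division by $U$, rule (3) gives the unit price $e^{-\sigma(k_h+1)/Z}$. Let $p_h\in[0,1]$ be a dyadic approximation with error at most $\sigma/(8\mu Z)$. Polynomially many bits suffice.

*3) The placements.* Machine $h$ holds at most $k_h+1$ tasks, and at most $k_h$ if one of them is a PS. It can hold $k_h+1$ workers. Since $k_h\le a$, it can also hold $k_h$ PSs.

In any placement, let $J$ be the set of machines that host a PS. Counting tasks with (P1) gives $|J|\le\mu$. Counting PSs gives $k(J)\ge D$, so $|J|=\mu$ by (P2). By (P1), each machine in $J$ then holds exactly $k_h$ tasks, and each other machine holds exactly $k_h+1$. The price is

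$$a\sum_hp_h(k_h+1)\ -\ a\,p(J)\ +\ \sum_hp_hs_h, \tag{7}$$

and the last sum lies in $[0,D]$.

*4) The optimum.* Suppose that the PARTITION instance is positive, and take $J^*$ as in (P3). Filling $J^*$ with PSs and all other machines with workers gives a placement.

Compare it with any placement whose set $J$ has $k(J)\ge D+1$. Since $1-x\le e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$p(J^*)-p(J)\ \ge\ \frac{\sigma}{Z}-\frac{\mu\sigma^2N^2}{2Z^2}-2\mu\cdot\frac{\sigma}{8\mu Z}\ \ge\ \frac{\sigma}{4Z}\ >\ \frac Da .$$

By (7), the placement for $J^*$ is strictly cheaper. Thus every optimal placement has $k(J)=D$.

If the PARTITION instance is negative, (P3) shows that no placement has $k(J)=D$. An optimal placement, or a report of infeasibility, therefore decides PARTITION. ∎

## Appendix E: Proof of Theorem 7

*1) The PTAS.* Feasibility is decided by Lemma 1, so assume that an optimal placement $x^*$ exists. Let $\tilde c_h$ be the price including the fee. Let $\tilde X_h(b)$ be the set of fitting loads $x\le(W,S)$ with $\tilde c_h(x)\le b$. This set equals $X_h(b-e_h)$ if $b\ge e_h$, and $\{0\}$ otherwise. In both cases it is admissible.

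Put $\eta=\varepsilon/4$ and $q=\lceil4/\varepsilon\rceil$. A *level* is the right end of an $\eta$-class meeting $[0,\max_h\tilde c_h(W,S)]$. Round each $\tilde c_h(x_h^*)$ up to its level $b_h^*$, so that $\sum_hb_h^*\le(1+\eta)\mathrm{OPT}$.

By enumeration, guess the set $G$ of the $\min\{q,H\}$ machines with the largest $b_h^*$, together with their levels. Let $\hat b$ be the smallest guessed level. A machine $h\in G$ is allowed only the level $b_h^*$. Every other machine is allowed all levels up to $\hat b$.

Introduce a variable $\lambda_{hbv}\ge0$ for each machine $h$, each allowed level $b$, and each vertex $v$ of $\operatorname{conv}\tilde X_h(b)$. Solve

$$\text{Minimize }\sum_{h,b,v}b\,\lambda_{hbv}\quad\text{subject to}\quad\sum_{b,v}\lambda_{hbv}=1\ \ \forall h,\qquad\sum_{h,b,v}\lambda_{hbv}\,v=(W,S).$$

For the correct guess, $x^*$ shows that the optimum is at most $(1+\eta)\mathrm{OPT}$. A basic optimal solution has at most $H+2$ positive variables, so at most two machines have more than one.

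Give every other machine its unique vertex. The remaining demand is a nonnegative integer vector. It lies in the sum of the hulls of the exceptional machines at their highest allowed levels, so Lemma 1(b) places it on them within those levels.

An exceptional machine in $G$ costs no more than the LP paid for it. One outside $G$ costs at most $\hat b$, and in that case $|G|=q$ and $\hat b\le(1+\eta)\mathrm{OPT}/q$. The total price is at most

$$(1+\eta)(1+2/q)\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

For fixed $\varepsilon$ there are polynomially many guesses, and each LP has polynomial size by Fact 1. We return the cheapest placement found.

*2) No FPTAS.* Take $k_h,\mu,D,N$ from Appendix D. A worker needs one unit of the first resource only, and a PS needs one unit of the second only. Machine $h$ has capacities $(k_h,\,N-k_h)$, price $c_h\equiv0$ and fee $1$. The demand is $(D,\ \mu N-D)$, which is nonnegative by (P1).

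A placement of price at most $\mu$ exists exactly when some $J$ with $|J|=\mu$ satisfies

$$k(J)\ge D\qquad\text{and}\qquad\mu N-k(J)\ge\mu N-D,$$

that is, $k(J)=D$. Prices are integers, so an FPTAS run with $\varepsilon=1/(2\mu)$ would decide this condition in polynomial time. By (P3), it would decide PARTITION. ∎
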